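\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proofoflemma}{Proof of Lemma}
\newtheorem{proofoftheorem}{Proof of Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\LARGE \bf The Exact Price of Observation in the\\ Multi-agent Multi-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study a multi-agent multi-armed bandit problem in which an agent pays each time it looks at the choice and reward of a neighbor. Total regret is the sum of sampling regret and these payments, and Madhushani and Leonard bounded both parts by $O(\log T)$. We determine the optimal total regret up to and including its second-order term. For Gaussian rewards and an unknown horizon, the optimum for the group is $L\log T+(2+o(1))\sqrt{WL\log T}$, where $L$ is the Lai--Robbins constant of a single agent and $W$ is the cost of a minimum spanning tree of the network. We give a strategy that meets this bound for all sub-Gaussian rewards, divides the sampling regret evenly, and has observation regret $O(\sqrt{\log T})$. We prove a matching lower bound for all strategies with a UCB-type guarantee. For every $0<\beta<1$ we also find the exact trade-off between an observation budget of order $(\log T)^\beta$ and the sampling regret.
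\end{abstract}

\allowdisplaybreaks

\section{Introduction}\label{sec:intro}

Members of a group that face the same uncertain environment can save effort by learning from each other. How much they save depends on how information moves. When it moves by messages, the agent that has news can announce it. When it moves by observation, the agent that needs the news has to look for it, and it pays for looking even if nothing has changed.

Consider a team of robots that collect material at several sites and keep radio silence. One robot can check the doubtful sites while the others work at the site believed to be best. To learn the outcome, the others must spend energy to locate that robot. If they do so often, they waste energy. If they do so rarely, then each look must justify a long period of trust, and the checking has to be done far in advance. We ask for the smallest possible sum of these two losses.

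The multi-armed bandit (MAB) problem is the standard model for the underlying decision. Lai and Robbins \cite{lai} showed that a consistent learner has regret at least $(L-o(1))\log T$, for an explicit constant $L$. The UCB rule has logarithmic regret at all finite times \cite{auer}. The paper \cite{gms} studies the second-order term for one learner, which is of order $\log\log T$.

Multi-agent multi-armed bandit (MAMAB) problems with free communication are treated in \cite{landgren,martinez}. Madhushani and Leonard \cite{ml} introduced the model with paid observations. In their strategy an agent observes its neighbors whenever it explores. Their main result \cite[Theorem 3]{ml} bounds the observation regret by $O(\log T)$, and their bound on the sampling regret of \emph{each} agent exceeds $8L\log T$.

Other work has reduced the amount of communication in related models. When agents send messages, order-optimal regret is possible with $O(\log T)$ messages \cite{comex}, with $O(\log\log T)$ messages \cite{tcom}, and with a bounded expected number \cite{dpe,doe}. The algorithm of \cite{dpe} also attains the constant $L$ for the group. The bounded protocols use the absence of a message as free information, which an observer does not have. Closer to our setting are the gossip algorithms, in which the receiver asks for information. The paper \cite{chawla} uses at least logarithmically many requests, and \cite{newton} attains the constant $L$ with polynomially many. For one learner with batched feedback and an unknown horizon, slightly more than $\log\log T$ batches are necessary and sufficient to attain $L$ \cite{jin}.

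These works identify at most the leading term of the optimal regret, and that term does not depend on the network or on the cost of observing. Our main contribution is to find the first term that does. We show that the optimal total regret of the group in the model of \cite{ml} is
\begin{equation}\label{eq:main}
L\log T+(2+o(1))\sqrt{WL\log T},
\end{equation}
where $W$ is the cost of a minimum spanning tree. Half of the second term is observation regret. In particular, observation regret of order $\log T$ is too large to be optimal, and observation regret of order $\log\log T$ is too small. To our knowledge neither the order nor the constant of this term was known. The result is asymptotic. Unlike the rule of \cite{ml}, our strategy requires agents that know the graph and follow a common protocol.

Several ingredients come from earlier work. One agent explores on behalf of the others, as in \cite{landgren,dpe}, and choices of options serve as signals, as in \cite{sic}. We estimate the apparent best option accurately and then test the others against it, as in \cite{detc}. Randomly shifted schedules are standard in online algorithms \cite{doubling}, and the square root arises from the same balance as in the classical lot-size formula \cite{harris}. The lower bound uses the change of measure of \cite{lai} and the duality theorem for arborescences \cite{edmonds,fulkerson}. Its main new step is Lemma~\ref{lem:window}, which converts a shortage of observations into excess exploration with the sharp constant.

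In Section~\ref{sec:model} we state the problem and define the observation and sampling rules. We bound the sampling regret in Section~\ref{sec:samp} and the observation regret in Section~\ref{sec:obs}. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:total} gives the main theorem. We evaluate the bounds on an example in Section~\ref{sec:example} and conclude in Section~\ref{sec:concl}. The longer proofs are in the Appendix.

\section{Multi-agent Multi-armed Bandit Problem}\label{sec:model}

There are $N\ge2$ options and $K\ge2$ agents. At each time $t=1,2,\ldots$ every agent samples one option and receives an independent draw from the distribution of that option. Option $i$ has unknown mean $\mu_i$ and is sub-Gaussian with known variance proxy $\sigma_i^2>0$. Thus the average $\bar X$ of $n$ draws satisfies, for $x\ge0$ and either sign,
\begin{equation}\label{eq:tail}
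\Pb\big(\pm(\bar X-\mu_i)\ge x\big)\le e^{-nx^2/(2\sigma_i^2)}.
\end{equation}
Let $\sigma=\max_i\sigma_i$, let $i^*$ be an optimal option, and let $\Delta_i=\mu_{i^*}-\mu_i$. When $i^*$ is unique we put
\[
L=\sum_{i\ne i^*}\frac{2\sigma_i^2}{\Delta_i}.
\]
A problem is \emph{Gaussian} if each option $i$ is normally distributed with variance $\sigma_i^2$. In that case $L$ is the Lai--Robbins constant.

The agents are the nodes $\mathcal V=\{1,\ldots,K\}$ of a known connected undirected graph. At each time, agent $k$ may choose to observe any neighbor $j$, at cost $c_{k,j}=c_{j,k}>0$. It then sees the option and the reward of $j$ at that time. Agent $j$ does not notice. Let $\mathbb I^t_{\{k,j\}}$ be the indicator of this observation. An agent decides on the basis of its own past and its own randomization, and it does not know the horizon.

Let $n_i^k(T)$ be the number of times agent $k$ samples option $i$ up to time $T$. The sampling regret and the observation regret of agent $k$ are
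\[
R_s^k(T)=\sum_i\Delta_in_i^k(T),\quad
R_o^k(T)=\sum_{t\le T}\sum_{j\neq k}c_{k,j}\mathbb I^t_{\{k,j\}}.
\]
Its total regret is $R^k=R_s^k+R_o^k$. We write $R_s$, $R_o$ and $R$ for the sums over all agents.

\begin{definition}\label{def:unif}
A strategy is \emph{uniformly logarithmic} if there is a constant $A$ such that
\begin{equation}\label{eq:unif}
\E\, n_i^k(T)\le A(1+\Delta_i^{-2})\log T
\end{equation}
for all Gaussian problems with the given variances, all agents $k$, all suboptimal $i$ and all $T\ge2$.
\end{definition}

The guarantees of UCB and of \cite{ml} have this form. A condition of the same kind underlies the second-order lower bound of \cite{gms}.

Fix a minimum spanning tree for the costs $c_{k,j}$, and let $W$ be its total cost. All observations in our strategy are made along this tree.

\begin{definition}\label{def:obs}
The \emph{observation rule} is that agents observe only during relays. A \emph{relay} of option $i$ by agent $j$ lasts $K$ steps. In its $d$th step, the agents at tree distance $d-1$ from $j$ sample $i$, and each agent at tree distance $d$ observes its tree neighbor on the path to $j$.
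\end{definition}

After a relay every agent knows $i$, and every agent other than $j$ has made exactly one observation. Let $W_k>0$ be the average cost of a relay to agent $k$ when $j$ is uniformly distributed. A relay uses each tree edge once, so $\sum_kW_k=W$. If all costs equal $c$, as in \cite{ml}, then $W=(K-1)c$ and $W_k=W/K$.

We measure time on a logarithmic scale. Let $t_m=\lfloor e^m\rfloor$. \emph{Stage} $m$ consists of the times $t_{m-1}<t\le t_m$, so time $T$ lies in stage $\lceil\log T\rceil$. \emph{Epoch} $r$ consists of the stages $U/2<m\le U$, where we always write $U=2^r$. Let $r_0$ be the least integer with $2^{r_0}\ge\max\{64,N,K\}$, and let $m_0=2^{r_0-1}$.

The strategy has two modes. In the \emph{fixed mode} we are given $\beta\in(0,1)$ and $h>0$, and we set $\widehat h=h$. In the \emph{adaptive mode} $\beta=1/2$, and $h$ denotes the unknown number $\sqrt{L/W}$. In epoch $r$, agent 1 estimates it by $\widehat h=(\widehat L/W)^{1/2}$. Here $\widehat L$ is the sum of $2\sigma_i^2/\widehat\Delta_i$ over the positive empirical gaps $\widehat\Delta_i$, computed from $r$ fresh samples of each option.

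\begin{definition}\label{def:sched}
The \emph{schedule} of epoch $r\ge r_0$ is as follows. Clip $\widehat h$ to $[1/r,r]$ and round up to a multiple of $1/U$, to obtain $h_r$. Draw $\theta_r$ independently and uniformly from the multiples of $1/U$ in $[0,K)$. Give stage $m$ of the epoch the label $\lfloor h_rm^\beta+\theta_r\rfloor$. A \emph{block} is a maximal set of stages of the epoch with the same label. Its \emph{owner} is the agent congruent to the label modulo $K$. The \emph{quota} $q_k(m)$ is $m_0$ plus the total number of stages in the blocks, of any epoch, that belong to $k$ and begin no later than stage $m$.
\end{definition}

Quotas are nondecreasing, and for stage $m$ of epoch $r$,
\begin{equation}\label{eq:quota}
1\le q_k(m)\le U,\qquad \sum_kq_k(m)\ge m.
\end{equation}
The quota is the amount of evidence, in units of log-likelihood, that an agent must supply against each rival of the group's current choice.

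A \emph{UCB run} is executed by one agent and ignores all earlier data. It samples each option once. Afterwards, at its $s$th step, it maximizes $\widehat\mu_i+\sigma_i\sqrt{8\log s/n_i}$, where $n_i$ and $\widehat\mu_i$ are the count and the average for option $i$ within the run. Separately, each agent keeps a \emph{record} for each option. A record is a list of rewards that is initially empty and is never erased.

\begin{definition}\label{def:samp}
Under the \emph{sampling rule}, each agent makes a UCB run until time $t_{m_0}$. Each epoch $r\ge r_0$ then proceeds as follows.
\begin{enumerate}
\item Each agent $k$ makes a UCB run of $U^6$ steps. Let $a_k$ be its most sampled option. Let $\ell_k$ be the average of the first $U^5$ rewards of $a_k$ in this run, minus $2\sigma_{a_k}U^{-2}$.
\item Agent 1 samples each option $r$ times and generates $h_r$ and $\theta_r$. It relays $a=a_1$. It then announces $h_r$ and $\theta_r$ in binary, by $4r$ relays of options 1 and 2.
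\item Agents $1,\ldots,K$ each make a report, in turn.
\item At the start of each later block of the epoch, the owner makes a report.
\end{enumerate}
A \emph{report} by agent $k$ in stage $m$ lasts $NU^2+K$ steps. A record of option $i$ with $n$ entries and average $\bar X$ is \emph{conclusive} if $n\ge1$ and
\begin{equation}\label{eq:test}
\ell_k-\bar X\ge\sigma_i\sqrt{\frac{2(q_k(m)+4\log U)}{n}}.
\end{equation}
If $a_k=a$, the agent treats each $i\ne a$ in turn. As long as its record of $i$ is inconclusive and has fewer than $U^2$ entries, it samples $i$ and appends the reward. The report is \emph{positive} if $a_k=a$ and these $N-1$ records end up conclusive, and \emph{negative} otherwise. In the last $K$ steps the agent relays $a$ if the report is positive, and some other option if it is negative.

After a negative report, all agents start a UCB run that replaces the rest of the epoch. Whenever no other action is prescribed, agent $k$ samples $a_k$.
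\end{definition}

The rule is well defined. Since $N\le U$, option $a_k$ is sampled at least $U^5$ times in Step 1. Each of $h_r$ and $\theta_r$ has at most $U^2$ possible values. Steps 2--4 together take at most
\begin{equation}\label{eq:service}
Nr+K(4r+1)+(K+\tfrac U2)(NU^2+K)\le2U^4
\end{equation}
time steps, and each stage of the epoch has at least $e^{U/2}\ge2U^6$ steps. So Steps 1--3 fit in the first stage, and each later report fits in its own stage. Every agent knows the time and the sender of each relay before it starts.

\section{Performance Analysis}\label{sec:analysis}

Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to a fixed problem, network and strategy. Sections~\ref{sec:samp} and~\ref{sec:obs} concern the strategy of Definitions~\ref{def:obs}--\ref{def:samp}, and there we write $m=\lceil\log T\rceil$. All lemmas are proved in the Appendix.

\subsection{Sampling Regret Analysis}\label{sec:samp}

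We start with the usual bound for UCB \cite{auer}.

\begin{lemma}\label{lem:ucb}
In a UCB run of at most $n$ steps, the expected number of samples of a suboptimal option $i$ is at most
\[
G_i(n)=4+32\sigma_i^2\Delta_i^{-2}\log n.
\]
\end{lemma}

By Markov's inequality it follows that, in epoch $r$,
\begin{equation}\label{eq:wrong}
\Pb(a_k=i)\le G_i(U^6)/U^5.
\end{equation}

Call a time an \emph{exploiting step} if it lies in an epoch $r\ge r_0$, is not part of Steps 1--4, and is not preceded by a negative report in that epoch. At such a time all agents sample $a$. The next lemma shows that the quotas together make this safe.

\begin{lemma}\label{lem:exploit}
The expected number of exploiting steps at which $a$ is suboptimal, over all time, is at most 1.
\end{lemma}

Next we bound the cost of meeting a quota.

\begin{lemma}\label{lem:record}
Let $i$ be suboptimal, let $m>m_0$, and let $\nu$ be the length of agent $k$'s record of $i$ at time $T$.

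(a) $\E\nu\le A'(1+\Delta_i^{-2})m$, where $A'$ depends only on $N$ and $\sigma$.

(b) If $i^*$ is unique, then epoch $r$ contains a negative report with probability $O(rU^{-5})$, and
\[
\E\nu\le\frac{2\sigma_i^2}{\Delta_i^2}\,\E q_k(m)+O(\log m).
\]
\end{lemma}

Because of the random shift $\theta_r$, the sum of the quotas runs ahead of $m$ by only half a block on average.

\begin{lemma}\label{lem:sched}
Given the division of an epoch into blocks, the owner of each of these blocks is uniformly distributed. If $i^*$ is unique, then the expected number of blocks that begin no later than stage $m$ is at most $(h+o(1))m^\beta$, and
\[
\E q_k(m)\le\frac1K\Big(m+\frac{1+o(1)}{2\beta h}\,m^{1-\beta}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:samp}
In both modes, (\ref{eq:unif}) holds for all sub-Gaussian problems, with $A$ depending only on $N$, $K$ and $\sigma$. If $i^*$ is unique, then every agent $k$ satisfies
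\[
\E R_s^k(T)\le\frac LK\Big(\log T+\frac{1+o(1)}{2\beta h}(\log T)^{1-\beta}\Big).
\]
\end{theorem}

The proof of Theorem~\ref{thm:samp} collects these bounds and appears in the Appendix.

\subsection{Observation Regret Analysis}\label{sec:obs}

\begin{theorem}\label{thm:obs}
If $i^*$ is unique, then in both modes every agent $k$ satisfies
\[
\E R_o^k(T)\le(1+o(1))\,W_k\,h\,(\log T)^\beta.
\]
\end{theorem}

To prove this, note that Steps 2 and 3 of epoch $r$ contain at most $4r+1+K$ relays. Up to time $T$ these cost $O(\log^2m)$. Each remaining relay is made by the owner of a block, at most once per block. Charge agent $k$ for one such relay in every block that begins by stage $m$, whether or not the relay takes place. By Lemma~\ref{lem:sched} the expected charge is $W_k$ times the expected number of these blocks, and the theorem follows.

\begin{remark}
For every $\beta>0$, Theorems~\ref{thm:samp} and~\ref{thm:obs} reduce the observation regret of \cite{ml} from $O(\log T)$ to $O((\log T)^\beta)$. At the same time they reduce the leading coefficient of each agent's sampling bound from more than $8L$ to $L/K$. With equal costs $W_k<c$, whatever the degree of agent $k$.
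\end{remark}

\subsection{Lower Bound Analysis}\label{sec:lower}

Now fix any uniformly logarithmic strategy and a Gaussian problem $\mu$ with a unique optimal option. We say that a nonempty set $S$ of agents is \emph{closed on} $(u',u]$ if no agent in $S$ observes an agent outside $S$ during stages $u'+1,\ldots,u$. A closed set cannot use the samples that the other agents take during that period.

Fix a suboptimal $i$ and an integer $m\ge2$. Let $\mu'$ be the problem in which the mean of option $i$ is raised to $\mu_{i^*}+1/m$. Let $\Lambda_j(u)$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the rewards that agent $j$ has itself drawn from option $i$ by time $t_u$. Put
\[
\kappa=\frac{(\Delta_i+1/m)^2}{2\sigma_i^2},\qquad x_j(u)=\kappa\,n_i^j(t_u).
\]

\begin{lemma}\label{lem:evidence}
With probability $1-O(m^{-4})$ the following hold for all integers $m\le u'\le u\le2m$. Every $S$ that is closed on $(u',u]$ satisfies
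\begin{equation}\label{eq:evid}
\sum_{j\in S}\Lambda_j(u)+\sum_{j\notin S}\Lambda_j(u')\ge u-9\log m,
\end{equation}
and every agent $j$ satisfies
\begin{multline}\label{eq:noise}
\Lambda_j(u)-\Lambda_j(m)\le x_j(u)-x_j(m)\\
+8\sqrt{(x_j(u)-x_j(m))\log m}.
\end{multline}
\end{lemma}

We combine the constraints (\ref{eq:evid}) with the following weights.

\begin{lemma}\label{lem:dual}
There are numbers $z_S\ge0$, indexed by the nonempty sets $S\subseteq\mathcal V$, such that $\sum_Sz_S=2W$ and
\[
\sum_{S:\,j\notin S}z_S\ge W,\qquad
\sum_{S:\,k\in S,\ j\notin S}z_S\le c_{k,j}
\]
for every agent $j$ and every neighbor $k$ of $j$.
\end{lemma}

For integers $u$ define
\[
g(u)=\E R_s(t_u)-Lu,\qquad B(u)=\E R_o(t_u).
\]
The next lemma shows that the excess sampling regret $g$ must be large somewhere in any window in which little is spent on observation.

\begin{lemma}\label{lem:window}
We have $g(m)\ge-O(\log m)$. Moreover, uniformly over integers $1\le w\le m$ and reals $0<\delta\le m$,
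\begin{multline*}
\max_{m\le u\le m+w}g(u)\ge L\delta-L\delta^2\,\frac{B(m+w)-B(m)+3W}{2Ww}\\
-O\big(\log m+\sqrt{D\log m}\big),
\end{multline*}
where $D=\E R_s(t_{m+w})-\E R_s(t_m)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every uniformly logarithmic strategy, every Gaussian problem with a unique optimal option, and all $\beta\in(0,1)$ and $\lambda>0$,
\begin{multline*}
\limsup_{T\to\infty}\left(\frac{\E R_s(T)-L\log T}{(\log T)^{1-\beta}}+\lambda\frac{\E R_o(T)}{(\log T)^\beta}\right)\\
\ge\sqrt{2\lambda WL/\beta}.
\end{multline*}
\end{theorem}

Theorem~\ref{thm:lower} is proved in the Appendix. The proof is unchanged if the agents share randomness, or if an observation reveals the entire past of the neighbor. So the bound also applies when agents can request messages of any length.

\subsection{Total Expected Cumulative Regret}\label{sec:total}

We can now give the precise form of (\ref{eq:main}), which is our main result.

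\begin{theorem}\label{thm:main}
Suppose that the optimal option is unique.

(a) For sub-Gaussian rewards, the adaptive mode is uniformly logarithmic and gives every agent
\[
\E R^k(T)\le\frac LK\log T+\Big(\frac1K+\frac{W_k}W+o(1)\Big)\sqrt{WL\log T}.
\]

(b) For Gaussian rewards, the minimum over all uniformly logarithmic strategies of
\begin{equation}\label{eq:second}
\limsup_{T\to\infty}\frac{\E R(T)-L\log T}{\sqrt{\log T}}
\end{equation}
equals $2\sqrt{WL}$. The adaptive mode attains it on all such problems simultaneously.

(c) For Gaussian rewards, let $\beta\in(0,1)$ and $b>0$. Among the uniformly logarithmic strategies with $\E R_o(T)\le(b+o(1))(\log T)^\beta$, the minimum of
\[
\limsup_{T\to\infty}\frac{\E R_s(T)-L\log T}{(\log T)^{1-\beta}}
\]
equals $WL/(2\beta b)$. The fixed mode with $h=b/W$ attains it.
\end{theorem}

Part (a) is the sum of Theorems~\ref{thm:samp} and~\ref{thm:obs} with $\beta=1/2$ and $h=\sqrt{L/W}$. The upper bounds in (b) and (c) follow by summing the same theorems over $k$ and using $\sum_kW_k=W$. The lower bounds follow from Theorem~\ref{thm:lower}, with $\beta=1/2$ and $\lambda=1$ for (b), and with $\lambda=WL/(2\beta b^2)$ for (c).

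\begin{remark}
If all costs equal $c$, then on every connected graph each agent has expected total regret at most
\[
\frac LK\log T+\frac{2+o(1)}K\sqrt{(K-1)cL\log T}.
\]
By (b), neither coefficient can be lowered for all agents at once. To this order a path is as good as a complete graph.
\end{remark}

\begin{remark}
Take $\beta=1/2$ and let $b\to0$ in (c). This shows that (\ref{eq:second}) is infinite whenever $\E R_o(T)=o(\sqrt{\log T})$. Hence no uniformly logarithmic strategy with a bounded or doubly logarithmic number of observations can match (a), however much each observation reveals. Since $g(m)\ge-O(\log m)$, the quantity (\ref{eq:second}) is also infinite when $\E R_o(T)$ grows like $\log T$.
\end{remark}

\section{Numerical Example}\label{sec:example}

We evaluate the coefficients for the example of \cite{ml}. It has six agents on a star graph, $c=1$, $\sigma_i=5$, and means 40, 50, 50, 60, 70, 70, 80, 90, 92, 95. Then $L\approx38.56$ and $W=5$. The bound of \cite{ml}, with its tuning parameter $\xi=1.01$, gives each agent sampling regret of about $310\log T$, plus a logarithmic observation regret. Theorem~\ref{thm:main} gives each agent, including the center, total regret of about
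\[
6.43\log T+4.63\sqrt{\log T},
\]
of which $2.31\sqrt{\log T}$ is observation regret.

These numbers are asymptotic coefficients, and we report no simulations. The constants in Definition~\ref{def:samp} were chosen to keep the proofs short. With them the agents act alone until time $t_{m_0}\ge\lfloor e^{32}\rfloor$, so we make no claim of an advantage at short horizons.

\section{Conclusions}\label{sec:concl}

We considered an MAMAB problem in which agents pay to observe their neighbors. We gave a strategy in which the agents take turns gathering evidence ahead of need and pass each verdict along a minimum spanning tree. Its expected total regret is at most $L\log T+(2+o(1))\sqrt{WL\log T}$. For Gaussian rewards we proved that no uniformly logarithmic strategy has a smaller coefficient in this bound, and we found the exact trade-off for every observation budget of order $(\log T)^\beta$ with $0<\beta<1$. It remains open to attain the same coefficients with a strategy that also performs well at moderate horizons.

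\begin{appendix}

For the upper bounds we generate rewards in advance. For each agent and option we use one i.i.d.\ sequence for the record, one for each UCB run, one for the samples that give each $\widehat h$, and one for all other samples. The sequences are independent. The purpose of a sample is decided before it is drawn, so this does not change the law of the process.

Let $\mathcal A_r$ be the event that, for every agent and every option $i$, the first $U^5$ terms of the sequence for Step 1 of epoch $r$ have average within $2\sigma_iU^{-2}$ of $\mu_i$. By (\ref{eq:tail}) and $KN\le U^2$,
\begin{equation}\label{eq:acc}
\Pb(\mathcal A_r^c)\le2U^2e^{-2U}.
\end{equation}
On $\mathcal A_r$ every agent has
\begin{equation}\label{eq:ell}
\mu_{a_k}-4\sigma U^{-2}\le\ell_k\le\mu_{a_k}.
\end{equation}
We also use that $q_k(m)+4\log U\le2U$ in epoch $r$.

\begin{proofoflemma}
Suppose that the index selects $i$ at step $s\le n$, when $n_i>32\sigma_i^2\Delta_i^{-2}\log n$. Then the bonus of $i$ is less than $\Delta_i/2$. So either the index of $i^*$ is at most $\mu_{i^*}$, or $\widehat\mu_i$ exceeds $\mu_i$ by at least its bonus. By (\ref{eq:tail}) and a union bound over the sample count, each event has probability at most $s\cdot s^{-4}$. The lemma follows because $1+2\sum_ss^{-3}<4$.
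\end{proofoflemma}

\begin{proofoflemma}
Suppose that $\mathcal A_r$ holds and that stage $m$ of epoch $r$ has an exploiting step with $a$ suboptimal. The latest report of each agent $k$ lies in this epoch, is positive, and used the quota $q_k=q_k(m)$. Since $i^*\ne a$, its record of $i^*$ was conclusive. By (\ref{eq:ell}), $\ell_k\le\mu_{i^*}$. Hence, for some $n\le U^2$, the first $n$ terms of agent $k$'s record sequence for $i^*$ have average at most
\[
\mu_{i^*}-\sigma_{i^*}\sqrt{2(q_k+4\log U)/n}.
\]

For a deterministic value of $q_k$, this event has probability at most $U^2\cdot U^{-4}e^{-q_k}$. For a deterministic vector $(q_1,\ldots,q_K)$, the $K$ events are independent. By (\ref{eq:quota}) there are at most $U^K$ possible vectors, each with sum at least $m$. A union bound gives probability at most $U^{-K}e^{-m}\le U^{-2}e^{-m}$.

Stage $m$ has at most $e^m\le e^U$ steps. With (\ref{eq:acc}), the expectation in the lemma is therefore at most
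\[
\sum_{r\ge6}\frac U2\big(U^{-2}+2U^2e^{-U}\big)<1.
\]
\end{proofoflemma}

\begin{proofoflemma}
(a) We bound the expected number of entries added in epoch $r$. At most $U^2$ are added. If $\Delta_i<16\sigma U^{-2}$, this is at most $256\sigma^2\Delta_i^{-2}$.

Otherwise, by (\ref{eq:ell}), the event $\ell_k<\mu_i+\Delta_i/2$ requires that $\mathcal A_r$ fails or that $\Delta_{a_k}>\Delta_i/4$. By (\ref{eq:wrong}) and (\ref{eq:acc}), this event contributes at most
\[
2U^4e^{-2U}+NU^{-3}\big(4+3072\sigma^2\Delta_i^{-2}\log U\big)
\]
expected entries. Outside this event, a record of length $n\ge64\sigma^2U\Delta_i^{-2}$ is extended only if its average exceeds $\mu_i+\Delta_i/4$. Summing (\ref{eq:tail}) over $n$, this case contributes at most $1+(64U+32)\sigma^2\Delta_i^{-2}$ expected entries.

So epoch $r$ contributes at most a constant times $(1+\Delta_i^{-2})U$, where the constant depends only on $N$ and $\sigma$. The epochs that begin by time $T$ have $U<2m$, and summing over them gives (a).

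(b) Call epoch $r$ \emph{good} if $\mathcal A_r$ holds and $a_j=i^*$ for all agents $j$. By (\ref{eq:wrong}) and (\ref{eq:acc}), it fails to be good with probability $O(rU^{-5})$. A negative report in a good epoch requires an inconclusive record with $U^2$ entries, for some option $i'\ne i^*$. Its average then exceeds $\mu_{i^*}-4\sigma U^{-2}-2\sigma U^{-1/2}$, which is at least $\mu_{i'}+\Delta_{i'}/2$ for large $r$. By (\ref{eq:tail}) this has probability exponentially small in $U^2$. This proves the first claim.

Let $Z$ be the sum of $4^r$ over the epochs $r\ge r_0$ that are not good. By Minkowski's inequality,
\[
(\E Z^2)^{1/2}\le\sum_r4^r\,O(r^{1/2}2^{-5r/2})<\infty.
\]
From now on $U$ refers to the epoch that contains $T$, and $Q=q_k(m)+4\log U$. Subtract $\mu_i$ from each term of agent $k$'s record sequence for $i$. Let $M_n$ be the sum of the first $n$ centered terms, and let $Y$ be the largest absolute value among the first $U^2$. By (\ref{eq:tail}) and a union bound, $\E Y^2=O(\log U)$. We claim that
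\begin{equation}\label{eq:path}
\nu\le1+Z+\frac{2\sigma_i^2}{\Delta_i^2}Q+\frac2{\Delta_i}\big(M_\nu+4\sigma+(1+Z)Y\big).
\end{equation}

This is clear if $\nu=0$. If the last entry was added in an epoch that is not good, then $\nu\le Z$ and $M_\nu\ge-ZY$, so (\ref{eq:path}) holds. Suppose that it was added in a good epoch $r'$, and put $n=\nu-1<4^{r'}$. By (\ref{eq:ell}), the value of $\ell_k$ in that epoch satisfies $n(\ell_k-\mu_i)\ge n\Delta_i-4\sigma$. The record was inconclusive at length $n$, so
\[
n\Delta_i-4\sigma-M_n\le\sigma_i\sqrt{2nQ}\le\frac{n\Delta_i}2+\frac{\sigma_i^2Q}{\Delta_i}.
\]
This also holds if $n=0$. Solving for $n$ and using $M_n\le M_\nu+Y$ gives (\ref{eq:path}).

The decision to append a reward is made before that reward is drawn. Thus $M_\nu$ is a sum of $T$ martingale differences for the history of the whole group, and $\E M_\nu=0$. By the Cauchy--Schwarz inequality, $\E[(1+Z)Y]=O(\sqrt{\log U})$. Taking expectations in (\ref{eq:path}) completes the proof.
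\end{proofoflemma}

\begin{proofoflemma}
The blocks of epoch $r$ depend only on $h_r$ and the fractional part of $\theta_r$. The integer part of $\theta_r$ is independent of these and uniform modulo $K$. This proves the first claim.

In the adaptive mode, $\widehat h$ is a function of the empirical means that is continuous at $\mu$ and equals $h$ there. So in both modes $\Pb(|h_r-h|>\varepsilon)$ decays exponentially in $r$, for each $\varepsilon>0$. Since $h_r$ and $1/h_r$ are at most $r$, we get $\E h_r\to h$ and $\E(1/h_r)\to1/h$.

If $U/2<m$, the number of blocks of epoch $r$ that begin by stage $m$ is at most
\[
h_r\big(\min\{m,U\}^\beta-(U/2)^\beta\big)+2.
\]
The differences telescope to at most $m^\beta$, and there are $O(\log m)$ such epochs. As $\E h_r\to h$, the second claim follows.

Let $\bar m$ be the last stage of the block containing $m$, and let $r$ be its epoch. Applying the first claim in each epoch gives
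\[
\E q_k(m)=m_0+(\E\bar m-m_0)/K.
\]
Let $\omega\in(0,1]$ be one minus the fractional part of $h_rm^\beta+\theta_r$. Then $\E(\omega\mid h_r)\le\frac12+\frac1U$. Stages $m$ and $\bar m$ have the same label, so by concavity
\[
h_r\beta\bar m^{\beta-1}(\bar m-m)\le h_r(\bar m^\beta-m^\beta)\le\omega.
\]
Since $\bar m<2m$ and $1/h_r\le r=O(\log m)$, this first shows that $\bar m/m\to1$ uniformly over outcomes. It then gives
\[
\E\bar m-m\le(1+o(1))\frac{m^{1-\beta}}\beta\,\E\frac\omega{h_r}\le\frac{1+o(1)}{2\beta h}m^{1-\beta},
\]
which proves the last claim.
\end{proofoflemma}

\begin{proofoftheorem}
For $T\le t_{m_0}$, (\ref{eq:unif}) follows from Lemma~\ref{lem:ucb}. Let $T>t_{m_0}$ and let $i$ be suboptimal. Every sample of $i$ by agent $k$ belongs to one of the following classes.
\begin{enumerate}
\item The initial UCB run and the runs of Step 1. These contribute at most $G_i(t_{m_0})+\sum_rG_i(U^6)$ in expectation.
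\item Step 2 and relays of negative reports. These occupy at most $Nr+K(4r+2)$ steps in epoch $r$.
\item Other steps within reports at which agent $k$ is not extending a record. Here it samples $a_k$ or $a_1$. By (\ref{eq:service}) and (\ref{eq:wrong}), the expected contribution of epoch $r$ is at most $4G_i(U^6)/U$.
\item Exploiting steps. These contribute at most 1, by Lemma~\ref{lem:exploit}.
\item UCB runs after negative reports. Epoch $r$ contributes at most $G_i(e^U)$ times the probability of a negative report.
\item The $\nu$ entries of the record.
\end{enumerate}
Only epochs with $U<2m$ are involved. Classes 1--4 contribute $O((1+\Delta_i^{-2})\log^2m)$. Classes 5 and 6 contribute $O((1+\Delta_i^{-2})m)$, by bounding the probability by 1 and using Lemma~\ref{lem:record}(a). The constants depend only on $N$, $K$ and $\sigma$, which proves (\ref{eq:unif}).

If $i^*$ is unique, Lemma~\ref{lem:record}(b) shows that class 5 contributes $O(1)$ and that
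\[
\E n_i^k(T)\le\frac{2\sigma_i^2}{\Delta_i^2}\E q_k(m)+O(\log^2m).
\]
Multiply by $\Delta_i$, sum over $i\ne i^*$, and apply Lemma~\ref{lem:sched}.
\end{proofoftheorem}

\begin{proofoflemma}
Here we use one i.i.d.\ reward sequence for each agent and option. Fix $S$, $u'$, $u$ and an agent $k\in S$. Let $\Lambda$ be the left side of (\ref{eq:evid}). Let $F$ be the event that $S$ is closed on $(u',u]$, that $\Lambda<u-9\log m$, and that $n_{i^*}^k(t_u)\ge t_u/2$.

Consider the modified strategy in which, after time $t_{u'}$, the agents outside $S$ sample only $i^*$. Run both strategies with the same reward sequences and the same randomization. They agree up to time $t_{u'}$. The histories and decisions of the agents in $S$ continue to agree, up to and including the first decision to observe an agent outside $S$. Hence $F$ is the same event for both strategies, under $\mu$ and under $\mu'$.

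For the modified strategy, $e^\Lambda$ is the likelihood ratio of $\mu$ to $\mu'$ for the full history up to time $t_u$. Therefore
\[
\Pb_\mu(F)\le e^um^{-9}\,\Pb_{\mu'}(F).
\]
We now return to the original strategy. Under $\mu'$ option $i^*$ has gap $1/m$, so (\ref{eq:unif}) and Markov's inequality give $\Pb_{\mu'}(F)=O(m^3e^{-u})$. Thus $\Pb_\mu(F)=O(m^{-6})$. They also give $\Pb_\mu(n_{i^*}^k(t_u)<t_u/2)=O(me^{-m})$. A union bound over the $O(m^2)$ triples $(S,u',u)$ proves (\ref{eq:evid}).

By (\ref{eq:unif}), with probability $1-O(m^{-4})$ no agent samples $i$ more than $m^5$ times by time $t_{2m}$. Under $\mu$, the log-likelihood ratio of $n$ given consecutive terms of a reward sequence for $i$ is normal with mean $\kappa n$ and variance $2\kappa n$. It exceeds $\kappa n+8\sqrt{\kappa n\log m}$ with probability at most $m^{-16}$. The first $m^5$ terms of the $K$ sequences contain at most $Km^{10}$ such runs, so a union bound proves (\ref{eq:noise}).
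\end{proofoflemma}

\begin{proofoflemma}
We use the following theorem \cite{edmonds,fulkerson}. Consider a directed graph with nonnegative arc costs and a root from which every node can be reached. The minimum cost of a spanning tree directed away from the root equals the maximum of $\sum_Sz_S$ over weights $z_S\ge0$ on the nonempty sets of non-root nodes, subject to this constraint: for each arc, the sets that it enters have total weight at most its cost.

For each ordered pair of neighbors, take an arc from $j$ to $k$ with cost $c_{k,j}$. Add a root with an arc of cost $W$ to each agent. A directed spanning tree with one root arc costs at least $2W$, with equality for the minimum spanning tree. One with several root arcs also costs at least $2W$. So there are feasible weights with $\sum_Sz_S=2W$.

The constraint for the root arc to $j$ is $\sum_{S\ni j}z_S\le W$, which gives the first inequality. The constraint for the arc from $j$ to $k$ is the second.
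\end{proofoflemma}

\begin{proofoflemma}
Fix a suboptimal $i$, and let $\Omega$ be the event of Lemma~\ref{lem:evidence}. Extend each $x_j$ to real arguments by linear interpolation, and put
\[
x=\sum_jx_j,\quad y_S=\sum_{j\notin S}x_j,\quad \zeta=\sum_j\Lambda_j(m)-x(m).
\]
The variable $\zeta$ is a sum of martingale differences, so $\E\zeta=0$ and $\E\zeta^2=2\E x(m)=O(m)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:off}
\E\big[(3m+|\zeta|)\mathbb I_{\Omega^c}\big]=O(1).
\end{equation}
Also $\kappa=\Delta_i^2/(2\sigma_i^2)+O(1/m)$. So for integers $m\le u\le2m$, (\ref{eq:unif}) gives
\begin{equation}\label{eq:convert}
\frac{2\sigma_i^2}{\Delta_i}\E x(u)=\Delta_i\sum_j\E n_i^j(t_u)+O(1).
\end{equation}

On $\Omega$, (\ref{eq:evid}) with $u'=u=m$ gives $x(m)+\zeta\ge m-9\log m$. Since $x(m)\ge0$ always, (\ref{eq:off}) yields $\E x(m)\ge m-O(\log m)$. Using (\ref{eq:convert}) and summing over $i$ proves $g(m)\ge-O(\log m)$.

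For the main inequality, define for $v\in[m,m+w]$
\begin{align*}
\eta&=1+9\log m+8K\sqrt{(x(m+w)-x(m))\log m},\\
\psi(v)&=x(v)-v+\zeta+\eta.
\end{align*}
Up to the error $\eta$, the function $\psi$ is the group's surplus of evidence. We argue on a fixed outcome in $\Omega$, so $\zeta$ and $\eta$ are constants.

Let $m\le u'\le u<m+w$ be integers, and let $S$ be closed on $(u',u]$. Inserting (\ref{eq:noise}) into (\ref{eq:evid}) gives
\[
\sum_{j\in S}x_j(u)+y_S(u')+\zeta+\eta\ge u+1.
\]
The functions $x_j$ are nondecreasing, so for $v\in[u,u+1]$,
\begin{equation}\label{eq:surplus}
\psi(v)\ge y_S(v)-y_S(u').
\end{equation}
Taking $S=\mathcal V$ shows that $\psi\ge0$ on $[m,m+w]$.

Let $H_S$ be the number of times an agent in $S$ observes an agent outside $S$ during stages $m+1,\ldots,m+w$. Cut $[m,m+w]$ at each integer $u$ such that stage $u$ contains one of these observations. This gives at most $H_S+1$ pieces. For a piece $[u',u'']$, the set $S$ is closed on $(u',u''-1]$, so (\ref{eq:surplus}) holds on the entire piece. Writing $p_+=\max\{p,0\}$, we obtain
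\[
\int_{u'}^{u''}(\delta-\psi)_+\,dy_S\le\int_0^\infty(\delta-y)_+\,dy=\frac{\delta^2}2.
\]

Let $P=R_o(t_{m+w})-R_o(t_m)$. Lemma~\ref{lem:dual} gives $\sum_Sz_S\,dy_S\ge W\,dx$ and $\sum_Sz_S(H_S+1)\le P+2W$. Summing over the pieces, and then over $S$ with weights $z_S$, we get
\[
\int_m^{m+w}(\delta-\psi)_+\,dx\le\frac{\delta^2(P+2W)}{2W}.
\]
Now $dv=dx-d\psi$. Since $\psi\ge0$,
\[
-\int_m^{m+w}(\delta-\psi)_+\,d\psi=\Big[\tfrac12(\delta-\psi)_+^2\Big]_m^{m+w}\le\frac{\delta^2}2.
\]
Adding the last two bounds and using $\psi\ge\delta-(\delta-\psi)_+$ gives
\begin{equation}\label{eq:avg}
\frac1w\int_m^{m+w}\psi(v)\,dv\ge\delta-\frac{\delta^2(P+3W)}{2Ww}.
\end{equation}

Outside $\Omega$ we have $\psi\ge-2m-|\zeta|$. As $\delta\le m$, (\ref{eq:avg}) fails there by at most $3m+|\zeta|$. Taking expectations and using (\ref{eq:off}),
\begin{multline*}
\frac1w\int_m^{m+w}(\E x(v)-v)\,dv\\
\ge\delta-\frac{\delta^2(\E P+3W)}{2Ww}-\E\eta-O(1).
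\end{multline*}
Here $\E P=B(m+w)-B(m)$. Also $\E[x(m+w)-x(m)]\le\kappa D/\Delta_i$, so Jensen's inequality gives $\E\eta=O(\log m+\sqrt{D\log m})$.

Multiply by $2\sigma_i^2/\Delta_i$ and sum over $i\ne i^*$. By (\ref{eq:convert}), the left side becomes, up to $O(1)$, the average over $[m,m+w]$ of the linear interpolation of $g$. This average is at most the maximum in the lemma.
\end{proofoflemma}

\setcounter{proofoftheorem}{2}
\begin{proofoftheorem}
Put $\gamma^*=\sqrt{2\lambda WL/\beta}$ and suppose that the theorem fails. Since $\log t_u=u+o(1)$, there is $\gamma\in(0,\gamma^*)$ such that
\begin{equation}\label{eq:contra}
u^{\beta-1}g(u)+\lambda u^{-\beta}B(u)\le\gamma
\end{equation}
for all large integers $u$. We have $B\ge0$ and $g(u)\ge-O(\log u)$. Hence $B(u)=O(u^\beta)$ and $|g(u)|=O(u^{1-\beta})$.

Starting from a large integer $m_1$, define
\begin{gather*}
w_n=\lceil m_n^{1-\beta^2}\rceil,\qquad m_{n+1}=m_n+w_n,\\
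\varepsilon_n=w_n/m_n,\qquad b_n=B(m_n)/m_n^\beta.
\end{gather*}
The sequence $b_n$ is bounded and $\varepsilon_n\to0$. Also $\sum_n\varepsilon_n=\infty$, because $m_{n+1}=(1+\varepsilon_n)m_n$ tends to infinity. Since $B$ is nondecreasing, (\ref{eq:contra}) gives
\[
\max_{m_n\le u\le m_{n+1}}g(u)\le m_n^{1-\beta}\big(\gamma-\lambda b_n+o(1)\big).
\]

Apply Lemma~\ref{lem:window} with $m=m_n$, $w=w_n$ and $\delta=(\gamma^*/L)m_n^{1-\beta}$. Here $D=Lw+g(m+w)-g(m)=O(w)$. Because
\[
1-\beta<1-\beta^2<2(1-\beta),
\]
both $\delta^2/w$ and the error term of the lemma are $o(m^{1-\beta})$. Divide by $m^{1-\beta}$ and use $(\gamma^*)^2/(2WL)=\lambda/\beta$. This gives
\[
\gamma-\lambda b_n+o(1)\ge\gamma^*-\frac\lambda\beta\cdot\frac{(1+\varepsilon_n)^\beta b_{n+1}-b_n}{\varepsilon_n},
\]
and therefore
\[
(1+\varepsilon_n)^\beta b_{n+1}\ge(1+\beta\varepsilon_n)b_n+\frac{\beta\varepsilon_n}\lambda\big(\gamma^*-\gamma-o(1)\big).
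\]
Since $(1+\varepsilon_n)^\beta\le1+\beta\varepsilon_n\le2$, for all large $n$ we obtain
\[
b_{n+1}\ge b_n+\frac{\beta(\gamma^*-\gamma)}{4\lambda}\,\varepsilon_n.
\]
Thus $b_n\to\infty$, which contradicts the boundedness of $b_n$.
\end{proofoftheorem}

\end{appendix}

\end{document}
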